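# Multiple Equilibria in Hierarchical Fog-Cloud Computing: Tight Bounds on the QoE Gap of Each User

Claude

*Autonomous unpublished manuscript*

***Abstract*—Internet of Things (IoT) users who compete for processor-sharing fog nodes can settle in many different Nash equilibria. We ask how much the quality of experience (QoE) of one user can depend on which equilibrium is reached. We work in the offloading game of Shah-Mansouri and Wong, in which all tasks on a node start together. The unit of a user's QoE is its delay weight times the time its own task would take alone on the slowest fog node. For every vector of fog speeds, we determine the worst-case gap between two equilibria exactly. It is finite even though the number of users and the other tasks are unrestricted. With $S$ fog nodes, it is $2S$ for equal speeds, and its supremum over all speeds is $2^S$. Over all systems with $N$ users, the worst-case gap is $(24N)^{1/3}$ up to an additive constant. The upper bounds hold for pure and mixed equilibria. They also limit the harm that a user can suffer when fog nodes are added or accelerated, the cloud improves, or other users leave. With an additive term, they extend to $\epsilon$-Nash equilibria.**

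***Index Terms*—Braess's paradox, computation offloading, equilibrium multiplicity, fog computing, processor sharing.**

## I. Introduction

### A. Background and Related Work

Fog nodes give IoT devices nearby processing power, but that power must be shared. Shah-Mansouri and Wong [1] model the resulting competition as a game. Each user runs its task locally, in the cloud, or on a fog node that divides its processor equally among the unfinished tasks. They show that the game has a weighted potential, and they give algorithms that reach an exact or an approximate Nash equilibrium (NE).

Equal sharing has also been studied in scheduling games. Cohen, Dürr, and Thang [2] prove that it induces a potential game and bound the price of anarchy for the makespan. Cole *et al.* [3] obtain the tight price of anarchy $5/2$ for the total completion time on unrelated machines. These guarantees concern the system as a whole.

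More is known about individual costs when traffic is divisible. In nonatomic congestion games with common cost functions, the equilibrium costs are unique [4]. Milchtaich [5] proves generic uniqueness in large crowding games. Adding a resource can hurt users in a network [6], whereas equilibria of nonatomic singleton games are monotone in the demand [7]. Harks [8] studies uniqueness and proximity in atomic splittable polymatroid games. Cheng and Jiang [9] bound the change in social cost between exact and approximate equilibria of nonatomic games. For indivisible traffic, Cominetti *et al.* [10] prove convergence to nonatomic equilibria, with explicit error bounds, as the largest player weight tends to zero.

### B. Motivation and Contributions

An IoT task is indivisible, and it may be far smaller than the other tasks in the system. The game of [1] can have many equilibria, and the one reached can depend on the order of updates. A bound on the social cost says little about the effect of this choice on a given user. So does an error bound stated in terms of the largest task. We therefore ask: *how much can the QoE of one user differ between two equilibria, relative to the size of its own task?*

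We call the worst case the *QoE gap* and measure it in the unit given in the abstract. An elementary argument bounds it by $N-1$. To our knowledge, it has not been studied before. Our contributions are as follows.

- *Exact gap for given fog nodes*: Let the speeds be $1=f_1\le\dots\le f_S$. The gap equals $2R_S$, where
$$R_0=0,\qquad R_s=R_{s-1}+\frac{f_sR_{s-1}+1}{f_1+\dots+f_s}.\tag{1}$$
The lower bound uses pure equilibria and at most two fog links per user (Theorems 1 and 2).
- *Effect of heterogeneity*: The gap is $2S$ for equal speeds and approaches $2^S$ for widely separated speeds. The exponential gap occurs with workloads that are arbitrarily close to equal. For exactly equal workloads and pure equilibria, the gap is at most $2S$ (Section V).
- *Cube-root law*: Over all systems with at most $N$ users, the gap lies between $(24N)^{1/3}-6$ and $(24N)^{1/3}+1$ (Theorems 3 and 4).
- *Upgrades and approximate equilibria*: Both upper bounds also limit the loss of any user after an upgrade of the system (Definition 2). They hold for $\epsilon$-equilibria with an explicit additive term.

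The upper bounds follow from a maximum principle along the axis of task sizes. The lower bound $2R_S$ comes from a puzzle about sliding blocks. The block picture, and the control of local mass movements by a convex function, are inspired by the work of Paterson *et al.* [11] on maximum overhang, where a cube-root law also appears. Our moves and convex functions differ from theirs. Building a game around two prescribed profiles is a standard device in load balancing [12].

Section II describes the model. Section III determines the gap for given fog nodes, and Section IV treats a given number of users. Section V evaluates the bounds, and Section VI concludes.

## II. System Model

### A. Computing Structure and Users

The fog nodes form the set $\mathcal F=\{1,\dots,S\}$, with $S\ge1$. We choose the unit of work so that their speeds satisfy $1=f_1\le\dots\le f_S$. We write $\tau_s=1/f_s$ and $F_s=f_1+\dots+f_s$.

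There are $N$ users. User $n$ has a workload $p_n>0$ and a delay weight $\lambda_n>0$. Thus, $p_n$ is the time its task would take alone on the slowest fog node. Its options are local computing, the cloud, and the fog nodes to which it has a link. Local computing and the cloud are free of congestion. We call them *outside options*, give both the index $0$, and set $\tau_0=0$.

We divide all costs of user $n$ by $\lambda_n$. Each option $o$ then has a fixed cost $k_{n,o}>0$. For a fog node, this covers the energy and delay of communication. For an outside option, it is the entire cost.

In a profile $\mathbf A$, user $m$ chooses fog node $s$ with probability $a_{m,s}$, independently of the other users. A user *uses* an option if it chooses it with positive probability. Define
$$D_s(t)=\tau_s\sum_m a_{m,s}\min\{t,p_m\},\qquad t>0.$$
Under processor sharing [1, Eq. (2)], the expected cost to user $n$ of choosing fog node $s$ is
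$$C_{n,s}=k_{n,s}+D_s(p_n)+(1-a_{n,s})\tau_sp_n.\tag{2}$$
An outside option costs $C_{n,o}=k_{n,o}$. Let $\bar C_n$ be the expected cost of user $n$. Its QoE is the saving relative to local computing,
$$q_n(\mathbf A)=\lambda_n\,(k_{n,\mathrm{local}}-\bar C_n).$$

Any positive fixed costs can be obtained in the model of [1] by choosing the transmission rates, the device speeds, and the roundtrip delays. Our lower bounds are therefore instances of that model.

### B. Equilibria and the QoE Gap

**Definition 1 (Equilibrium).** *A profile is an $\epsilon$-equilibrium if $C_{n,o}\le C_{n,o'}+\epsilon/\lambda_n$ whenever user $n$ uses $o$ and has $o'$ as an option. A $0$-equilibrium is an NE.*

For pure profiles, this is the $\epsilon$-Nash equilibrium of [1].

**Definition 2 (Upgrade).** *An upgrade $\mathcal G'$ of a game $\mathcal G$ results from any combination of removing users, increasing fog speeds, lowering cloud costs, and adding fog nodes with arbitrary links. All other data stay fixed. In particular, $\mathcal G$ is an upgrade of itself.*

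**Definition 3 (QoE Gap).** *For two NE $\mathbf A,\mathbf A'$ of one game and a user $n$, consider the ratio*
$$\frac{|q_n(\mathbf A)-q_n(\mathbf A')|}{\lambda_np_n}.$$
*Let $\Gamma(\mathbf f)$ be its supremum over all games with speed vector $\mathbf f$. Let $\Gamma_N$ be its supremum over all games with at most $N$ users.*

## III. QoE Gap for Given Fog Nodes

In this section, we develop the maximum principle, derive the upper bound $2R_S$, and show that it cannot be improved.

### A. A Maximum Principle

Let $\mathbf A$ be an $\epsilon$-equilibrium of $\mathcal G$, and let $\mathbf A'$ be an $\epsilon$-equilibrium of an upgrade $\mathcal G'$. Primes mark quantities of $\mathcal G'$ and $\mathbf A'$. The symbols $\mathcal F$, $S$, and $N$ always refer to $\mathcal G$. Put
$$\eta=\frac{\epsilon}{\min_m\lambda_m},\qquad \sigma=2\eta f_S,\qquad X_s(t)=D'_s(t)-D_s(t)\quad(s\in\mathcal F),$$
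and $X_0=0$. For exact equilibria, $\sigma=0$. Note that $2\eta\le\tau_s\sigma$ for every $s\in\mathcal F$.

**Lemma 1.** *Let $n$ be a user of both games.*

*(a) If $n$ uses $u\in\mathcal F\cup\{0\}$ in $\mathbf A$ and $v\in\mathcal F$ in $\mathbf A'$, then*
$$X_v(p_n)-X_u(p_n)\le(\tau_u+\tau_v)(p_n+\sigma).$$

*(b) If $K\ge1$ and $X_s(p_n)\le(K-\tau_s)(p_n+\sigma)$ for all $s\in\mathcal F$, then*
$$q_n(\mathbf A)-q'_n(\mathbf A')\le K\lambda_n(p_n+\sigma).$$

*Proof.* For an option $o$ of user $n$ in $\mathcal G$, let $\delta_o=C'_{n,o}-C_{n,o}$. For an outside option, $\delta_o\le0$. For a fog node $s$, (2) and $\tau'_s\le\tau_s$ give
$$|\delta_s-X_s(p_n)|\le\tau_sp_n.$$

For (a), add $C'_{n,v}\le C'_{n,u}+\eta$ to $C_{n,u}\le C_{n,v}+\eta$ to obtain $\delta_v\le\delta_u+2\eta$. The bounds on $\delta_u$ and $\delta_v$, together with $2\eta\le\tau_v\sigma$, give the claim.

For (b), we have $\bar C'_n\le C'_{n,o}+\eta$ for each option $o$. Averaging over the strategy of $n$ in $\mathbf A$ gives $\bar C'_n-\bar C_n\le\eta+\max_o\delta_o$. For a fog node $s$,
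$$\eta+\delta_s\le\eta+K(p_n+\sigma)-\tau_s\sigma\le K(p_n+\sigma).$$
For an outside option, $\eta+\delta_o\le\eta\le K(p_n+\sigma)$. ■

Part (a) constrains $X(t)$ only at the workloads of actual users, and only on the options that they use. The next lemma turns this into a constraint for all $t$.

We equip $\mathbb R^S$ with the inner product $\langle x,y\rangle=\sum_sf_sx_sy_s$ and take all gradients and subgradients with respect to it. Every vector has the extra coordinate $x_0=0$. A pair $(u,v)$ with $u\in\mathcal F\cup\{0\}$ and $v\in\mathcal F$ is *open at $x$* if
$$x_v-x_u<\tau_u+\tau_v.$$

**Lemma 2 (Maximum Principle).** *Let $\Psi:\mathbb R^S\to\mathbb R$ be convex with $\Psi(0)=0$, and let $\kappa\ge0$. Suppose that at every $x$ there is a subgradient $y\ge0$ of $\Psi$ such that $y_v-y_u\le\kappa$ for all pairs $(u,v)$ open at $x$. Then*
$$\Psi\Big(\frac{X(t)}{t+\sigma}\Big)\le\kappa N\qquad\text{for all }t>0.$$

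*Proof.* Fix $\theta\in(0,1)$ and define
$$W(t)=\Psi\Big(\frac{\theta X(t)}{t+\sigma}\Big)-\frac{\kappa}{t+\sigma}\sum_m\min\{t,p_m\}.$$
It suffices to prove $W\le0$ and let $\theta\to1$.

The function $W$ is continuous and tends to $0$ as $t\to\infty$. Near $t=0$, it is constant if $\sigma=0$ and tends to $0$ if $\sigma>0$. Suppose that $W$ takes a positive value. Then it attains a maximum $W^*>0$ and has a largest maximizer $t_0$. Let $x=\theta X(t_0)/(t_0+\sigma)$, and let $y$ be the subgradient at $x$ given by the hypothesis. We have
$$\langle y,X(t)\rangle=\sum_mg_m\min\{t,p_m\},\qquad g_m=\sum_{s\in\mathcal F}y_s\Big(\frac{f_s}{f'_s}a'_{m,s}-a_{m,s}\Big),$$
where $a'_{m,s}=0$ for a removed user.

We claim that $g_m\le\kappa$ whenever $p_m=t_0$. If $m$ uses no node of $\mathcal F$ in $\mathbf A'$, then $g_m\le0$. Otherwise, let $v$ maximize $y_v$ among the nodes of $\mathcal F$ that $m$ uses in $\mathbf A'$. Let $u$ minimize $y_u$ among the indices that $m$ uses in $\mathbf A$. Since $y\ge0$ and $f_s\le f'_s$, we have $g_m\le y_v-y_u$. Lemma 1(a) and $\theta<1$ show that $(u,v)$ is open at $x$. This proves the claim.

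The subgradient inequality gives $(t+\sigma)(W(t)-W^*)\ge\Lambda(t)$, with equality at $t_0$, where
$$\Lambda(t)=(t+\sigma)\big(\Psi(x)-\langle y,x\rangle-W^*\big)+\sum_m(\theta g_m-\kappa)\min\{t,p_m\}.$$
Near $t_0$, the terms with $p_m\ne t_0$ are affine. The terms with $p_m=t_0$ are convex, because their coefficients are nonpositive. So $\Lambda$ is convex near $t_0$. However, $\Lambda(t_0)=0$, $\Lambda\le0$ to the left of $t_0$, and $\Lambda<0$ to its right. This is a contradiction. ■

### B. Upper Bound

**Theorem 1.** *Let $\mathbf A$ and $\mathbf A'$ be $\epsilon$-equilibria of a game $\mathcal G$ and of an upgrade $\mathcal G'$, respectively. With $R_S$ given by (1) and $\sigma=2\epsilon f_S/\min_m\lambda_m$, every user $n$ of $\mathcal G'$ satisfies*
$$q_n(\mathbf A)-q'_n(\mathbf A')\le2R_S\,\lambda_n(p_n+\sigma).$$

*Proof.* Put $b_s=(R_{s-1}+\tau_s)/F_s$, so that $R_s=\sum_{j\le s}f_jb_j$. The numbers $b_s$ are positive. They are nonincreasing, because
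$$F_{s+1}b_{s+1}=(F_sb_s-\tau_s)+f_sb_s+\tau_{s+1}\le(F_s+f_s)b_s\le F_{s+1}b_s.$$

For $\mathcal V\subseteq\mathcal F$, define
$$h(\mathcal V)=2\sum_{j\in\mathcal F\setminus\mathcal V}f_jb_j,$$
$$c(\mathcal V)=\sum_{s\in\mathcal V}f_s(\tau_s+2R_S-2f_sb_s)-2\sum_{j,s\in\mathcal V,\ j<s}f_jf_sb_s.$$
We write $\mathcal V+s$ and $\mathcal V-s$ for adding and deleting a node. For $s\in\mathcal F\setminus\mathcal V$,
$$\begin{aligned}\frac{c(\mathcal V+s)-c(\mathcal V)}{f_s}&=\tau_s+2R_S-2f_sb_s-2\sum_{j\in\mathcal V}f_jb_{\max\{j,s\}}\\&=\tau_s+h(\mathcal V+s)+2\sum_{j\in\mathcal V,\ j<s}f_j(b_j-b_s).\end{aligned}$$
The last sum is nonnegative and is at most
$$\sum_{j<s}f_j(b_j-b_s)=R_{s-1}-(F_s-f_s)b_s=f_sb_s-\tau_s.$$
Since $h(\mathcal V)=h(\mathcal V+s)+2f_sb_s$, we obtain
$$h(\mathcal V+s)+\tau_s\le\frac{c(\mathcal V+s)-c(\mathcal V)}{f_s}\le h(\mathcal V)-\tau_s.\tag{3}$$

Consider the convex function
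$$\Psi(x)=\max_{\mathcal V\subseteq\mathcal F}\Big(\sum_{s\in\mathcal V}f_sx_s-c(\mathcal V)\Big).$$
By (3), $c$ is increasing. As $c(\emptyset)=0$, we have $\Psi(0)=0$.

Let $\mathcal V$ attain the maximum at $x$. Its indicator vector $y$ is a subgradient. Comparing $\mathcal V$ with $\mathcal V-v$ and with $\mathcal V+u$, and using (3), gives
$$x_v-\tau_v\ge h(\mathcal V)\ge x_u+\tau_u\qquad(v\in\mathcal V,\ u\notin\mathcal V).$$
The second inequality also holds for $u=0$, since $h\ge0$. No such pair $(u,v)$ is open. Hence $y_v\le y_u$ for every open pair, and Lemma 2 applies with $\kappa=0$.

Taking $\mathcal V=\{s\}$ in the definition of $\Psi$ and using (3) once more, we find
$$\frac{X_s(t)}{t+\sigma}\le\frac{c(\{s\})}{f_s}\le h(\emptyset)-\tau_s=2R_S-\tau_s.$$
Lemma 1(b) completes the proof. ■

### C. Matching Lower Bound

We first prescribe two pure profiles and then choose costs that make both of them equilibria. A user *goes from $u$ to $v$* if it chooses $u$ in $\mathbf A$ and $v$ in $\mathbf A'$. Here, index $0$ means local computing. The workloads and these choices determine $X$.

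**Lemma 3.** *Suppose that each user $n$ who goes from $u$ to $v\ne u$ is assigned a number $\Delta_n$ with*
$$X_v(p_n)-\tau_vp_n\le\Delta_n\le X_u(p_n)+\tau_up_n.\tag{4}$$
*For a user who stays at $u$, let $\Delta_n=X_u(p_n)$. Then there is a game with $\lambda_n=1$ and at most two fog links per user in which $\mathbf A$ and $\mathbf A'$ are NE and $q_n(\mathbf A)-q_n(\mathbf A')=\Delta_n$ for all $n$.*

*Proof.* Link each user only to the fog nodes that it uses, and make its unused outside options prohibitively expensive. A user who stays is then stable in both profiles.

For a user who goes from $u$ to $v\ne u$, choose positive fixed costs with
$$k_{n,v}+D'_v(p_n)-k_{n,u}-D_u(p_n)=\Delta_n,$$
where $D_0=D'_0=0$. Switching to $v$ in $\mathbf A$ raises its cost by $\Delta_n-X_v(p_n)+\tau_vp_n$. Switching to $u$ in $\mathbf A'$ raises its cost by $X_u(p_n)+\tau_up_n-\Delta_n$. Both amounts are nonnegative by (4). ■

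We now view $x\in\mathbb R^S$ as a configuration of blocks on a line. Block $s$ is the open interval $(x_s-\tau_s,\,x_s+\tau_s)$. For distinct $u,v\in\mathcal F\cup\{0\}$, a *shift of amount $\mu$ from $u$ to $v$* adds $\mu\tau_v$ to $x_v$ and subtracts $\mu\tau_u$ from $x_u$. A negative amount means a shift in the opposite direction. A shift is *legal* if
$$|x_u-x_v|<\tau_u+\tau_v$$
both before and after it.

Thus, two overlapping blocks, with masses $f_u$ and $f_v$, may slide while keeping their center of mass fixed. A block that covers the origin may slide on its own. Legal shifts are reversible.

**Lemma 4.** *If $|w|<2R_S$, then finitely many legal shifts lead from $x=0$ to a configuration in which block $1$ contains $w$.*

*Proof.* We prove the following statement by induction on $k\le S$.

$(P_k)$: If blocks $1,\dots,k$ are all centered at $d$ and $|w-d|<R_k$, then legal shifts among these blocks alone can make block $1$ contain $w$.

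Statement $(P_1)$ holds because $R_1=\tau_1=1$. Assume $(P_k)$. Let $j=k+1$ if $k<S$, and let $j=0$ if $k=S$. Let $Z(d)$ be the configuration with
$$x_1=\dots=x_k=d,\qquad x_j=-dF_k\tau_j,$$
and all other coordinates zero. Let $I$ be the interval of all $d$ with $|d|(1+F_k\tau_j)<R_k+\tau_j$.

Fix $d\in I$. In $Z(d)$, the distance between $d$ and $x_j$ is less than $R_k+\tau_j$. By $(P_k)$, some sequence $\pi$ of legal shifts among blocks $1,\dots,k$ makes block $1$ overlap block $j$, or cover the origin if $j=0$. Starting from $Z(d)$, perform these steps:

1. Apply $\pi$.
2. Shift an amount $\mu$ from $j$ to $1$.
3. Undo the shifts of $\pi$ in reverse order.
4. For $s=2,\dots,k$, shift the amount $\mu f_s/F_k$ from $1$ to $s$.

The result is $Z(d+\mu/F_k)$. Legality consists of finitely many strict inequalities, all of which hold at $\mu=0$. So the steps are legal whenever $|\mu|$ is small enough.

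Reachability is an equivalence relation, and we have shown that the class of $Z(d)$ is locally constant on $I$. Since $I$ is connected, every $Z(d)$ with $d\in I$ is reachable from $Z(0)=0$. From $Z(d)$, one more use of $(P_k)$ covers any point at distance less than $R_k$ from $d$.

If $k<S$, then $I$ has radius $(f_{k+1}R_k+1)/F_{k+1}=R_{k+1}-R_k$. Only blocks $1,\dots,k+1$ took part, and shifts between blocks commute with translations. This proves $(P_{k+1})$. If $k=S$, then $I$ has radius $R_S$, which proves the lemma. ■

The light blocks thus act as a ratchet: they stretch out, pull on a heavier block, and retract. Each heavier block can nearly double their reach.

**Theorem 2.** *For every speed vector, $\Gamma(\mathbf f)=2R_S$. The supremum is unchanged if we allow only pure NE, at most two fog links per user, and workloads in $[1,1+\xi]$, for any fixed $\xi>0$.*

*Proof.* Theorem 1 with $\mathcal G'=\mathcal G$ and $\epsilon=0$ gives the upper bound.

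Fix $0<w<2R_S$. Lemma 4 provides legal shifts of amounts $\mu_i>0$ from $u_i$ to $v_i$, for $i=1,\dots,J$. They pass through configurations $x^0=0,x^1,\dots,x^J$, with $x^J_1+1>w$. For a large integer $M$, put $t_0=1$ and $t_i=t_{i-1}+\mu_i/M$. For each $i$, create two groups:

- $M$ users of workload $t_i$ who go from $u_i$ to $v_i$;
- $M$ users of workload $t_{i-1}$ who go from $v_i$ to $u_i$.

These two groups contribute nothing to $X(t)$ for $t\le t_{i-1}$. For $t\ge t_i$, they contribute exactly the $i$th shift. All groups together therefore give $X(t_i)=x^i$.

Add a *witness* of workload $t_J$ who goes from $1$ to $0$, and one user of workload $1$ who goes from $0$ to $1$. This changes only $X_1(t)$, by
$$\min\{t,1\}-\min\{t,t_J\}\in[1-t_J,\,0].$$

As $M\to\infty$, we have $t_J\to1$. The shifts satisfy strict inequalities, and all workloads are at least $1$. Hence, for large $M$, the interval in (4) is nonempty for every member of a group. For the added user of workload $1$, it is $[-1,0]$. For the witness, its right endpoint is
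$$X_1(t_J)+t_J=x^J_1+1>w,$$
and its left endpoint is $0$. Apply Lemma 3 with the right endpoint for the witness. Its ratio in Definition 3 is $(x_1^J+1)/t_J$, which exceeds $w$ for large $M$. ■

## IV. QoE Gap for a Given Number of Users

The ratchet may need many users. We now show that a large gap always does, whatever the number and the speeds of the fog nodes.

### A. Upper Bound

**Theorem 3.** *Under the assumptions of Theorem 1, with $N$ the number of users of $\mathcal G$,*
$$q_n(\mathbf A)-q'_n(\mathbf A')\le\big((24N)^{1/3}+1\big)\lambda_n(p_n+\sigma).$$

*Proof.* Write $r_+=\max\{r,0\}$ and define
$$E(r)=\frac{(r-1)_+^3}{24},\qquad e(r)=E(r+1)-E(r-1).$$
Both functions are convex, nondecreasing, and continuously differentiable. The function $e$ vanishes for $r\le0$ and increases strictly for $r\ge0$. Moreover, $e''(r)=(r_+-(r-2)_+)/4\in[0,1/2]$. Since $\tau_u+\tau_v\le2$, it follows that
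$$e'(x_v)-e'(x_u)\le1\quad\text{for every pair }(u,v)\text{ open at }x.\tag{5}$$

For nonempty $\mathcal V\subseteq\mathcal F$, let $f(\mathcal V)=\sum_{s\in\mathcal V}f_s$ and define
$$\ell_{\mathcal V}(x)=\frac{\sum_{s\in\mathcal V}f_sx_s}{f(\mathcal V)}-f(\mathcal V),\qquad \psi_{\mathcal V}(x)=\sum_{s\in\mathcal V}f_se(x_s)+E(\ell_{\mathcal V}(x)).$$
The function $\Psi=\max_{\mathcal V}\psi_{\mathcal V}$ is convex, and $\Psi(0)=0$. We verify the hypothesis of Lemma 2 with $\kappa=1$.

Fix $x$ and a maximizing set $\mathcal V$, and write $\ell=\ell_{\mathcal V}(x)$. The gradient $y$ of $\psi_{\mathcal V}$ is a nonnegative subgradient of $\Psi$. It is given by
$$y_s=e'(x_s)+\frac{E'(\ell)}{f(\mathcal V)}\quad(s\in\mathcal V),\qquad y_s=0\quad(s\notin\mathcal V).$$

*Case 1: $\ell\le1$.* Here $E(\ell)=E'(\ell)=0$. Every fog node $s\notin\mathcal V$ has $x_s\le0$, since otherwise $\psi_{\mathcal V+s}>\psi_{\mathcal V}$. Thus, $y_s=e'(x_s)$ for all $s\in\mathcal F\cup\{0\}$, and (5) gives the required inequality.

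*Case 2: $\ell>1$.* We claim that
$$x_s\le\ell-1\quad(s\notin\mathcal V),\qquad x_s\ge\ell+1\quad(s\in\mathcal V).\tag{6}$$
The first inequality is clear for $s=0$. Suppose that it fails for a fog node $s$. Direct expansion gives
$$f(\mathcal V+s)\,(\ell_{\mathcal V+s}-\ell+2f_s)=f_s(x_s-\ell+f_s)>0.$$
So $\ell_{\mathcal V+s}>\ell-2f_s$. Convexity of $E$ and $f_s\ge1$ give $E(\ell)-E(\ell-2f_s)\le f_se(\ell-1)$. Therefore,
$$\psi_{\mathcal V+s}-\psi_{\mathcal V}\ge f_s\big(e(x_s)-e(\ell-1)\big)>0,$$
which contradicts maximality.

Suppose next that $s\in\mathcal V$ and $x_s<\ell+1$. Then $\mathcal V\ne\{s\}$, because $\ell_{\{s\}}=x_s-f_s\le x_s-1$. Direct expansion gives
$$f(\mathcal V-s)\,(\ell-\ell_{\mathcal V-s}+2f_s)=f_s(x_s-\ell-f_s)<0.$$
So $\ell_{\mathcal V-s}>\ell+2f_s$. Convexity gives $E(\ell+2f_s)-E(\ell)\ge f_se(\ell+1)$. Therefore,
$$\psi_{\mathcal V-s}-\psi_{\mathcal V}\ge f_s\big(e(\ell+1)-e(x_s)\big)>0,$$
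which is again a contradiction. This proves (6).

Now let $(u,v)$ be open. If $v\notin\mathcal V$, then $y_v-y_u\le0$. If $v\in\mathcal V$, then (6) forces $u\in\mathcal V$. The terms $E'(\ell)/f(\mathcal V)$ cancel, and (5) gives $y_v-y_u\le1$.

Lemma 2 now yields $\psi_{\{s\}}(x)\le N$ for $x=X(t)/(t+\sigma)$ and every $s\in\mathcal F$. By convexity,
$$E(x_s+1)-E(x_s-f_s)\le\frac{f_s+1}{2}\,e(x_s)\le f_se(x_s).$$
Hence
$$\frac{(x_s)_+^3}{24}=E(x_s+1)\le\psi_{\{s\}}(x)\le N.$$
Since $\tau_s\le1$, Lemma 1(b) applies with $K=(24N)^{1/3}+1$. ■

### B. Matching Lower Bound

**Theorem 4.** *For every $N\ge1$,*
$$(24N)^{1/3}-6\le\Gamma_N\le(24N)^{1/3}+1.$$
*The lower bound holds with pure NE, equal speeds, and at most two fog links per user.*

*Proof.* The upper bound is a case of Theorem 3. The lower bound is trivial for $N<9$. Otherwise, put $k=\lfloor(3N)^{1/3}\rfloor-2\ge1$ and take $k+1$ fog nodes of speed $1$. For each $j=1,\dots,k$, create the following users of workload $3^j$:

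- $2(k+1-j)$ users who go from $0$ to $j$;
- for each $i=j+1,\dots,k+1$, a set of $2(k+2-i)$ users who go from $i-1$ to $i$.

From $\mathbf A$ to $\mathbf A'$, each node $i>j$ gains two users of workload $3^j$. The other nodes have no net change in such users. Thus,
$$X_i(t)=2\sum_{j=1}^{i-1}\min\{t,3^j\}.$$
We have $X_i(t)-X_{i-1}(t)\le2t$ for $i\ge2$, and $X_j(3^j)=3^j-3$. So every interval in (4) is nonempty.

Add one user of workload $3$ who stays at node $k+1$. In the game given by Lemma 3, its QoE changes by $X_{k+1}(3)=6k$. Its ratio is therefore $2k>(24N)^{1/3}-6$. The number of users is
$$1+\sum_{r=1}^k(r^2+3r)=1+\frac{k(k+1)(k+5)}3\le\frac{(k+2)^3}{3}\le N.\qquad ■$$

## V. Evaluation of the Bounds

### A. Effect of Speeds and Workloads

**Corollary 1.** *For every speed vector, $\Gamma(\mathbf f)\le\min\{2^S,\,2F_S\}$. For equal speeds, $\Gamma(\mathbf f)=2S$. For $f_s=\rho^{s-1}$ with $\rho>1$, we have $\Gamma(\mathbf f)\ge2(2-1/\rho)^{S-1}$. In particular, the supremum of $\Gamma(\mathbf f)$ over systems with $S$ fog nodes is $2^S$.*

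*Proof.* For $s\ge2$, we have $1\le R_{s-1}F_{s-1}$, so (1) gives $R_s\le2R_{s-1}$. Since $b_s\le b_1=1$, we also have $R_S\le F_S$. For equal speeds, (1) gives $R_s=s$. For geometric speeds, $f_s/F_s\ge1-1/\rho$, so $R_s\ge(2-1/\rho)R_{s-1}$. Apply Theorem 2, and let $\rho\to\infty$ for the last claim. ■

Theorem 2 allows workloads that are arbitrarily close to equal. Exact equality behaves differently, as a reachability argument of the kind used for crowding games [5] shows.

**Proposition 1.** *If all workloads equal $p$, then any two pure NE of a game satisfy*
$$|q_n(\mathbf A)-q_n(\mathbf A')|\le2\lambda_np\sum_{s\in\mathcal F}\tau_s\le2S\lambda_np.$$

*Proof.* Draw an arc from $v\in\mathcal F$ to $u$ whenever a user goes from $u$ to $v$. Fix $s\in\mathcal F$, and let $\mathcal V$ be the set of indices reachable from $s$, including $s$. If $0\notin\mathcal V$, then every user on $\mathcal V$ in $\mathbf A'$ is also on $\mathcal V$ in $\mathbf A$. Hence $\sum_{j\in\mathcal V}f_jX_j(p)\le0$.

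Whether or not $0\in\mathcal V$, some $j\in\mathcal V$ therefore has $X_j(p)\le0$. Summing Lemma 1(a) along a simple path from $s$ to $j$ gives $X_s(p)+\tau_sp\le2p\sum_{i\in\mathcal F}\tau_i$. Apply Lemma 1(b), and then exchange the two profiles. ■

For geometric speeds and large $\rho$, the gap between pure equilibria is thus at most about $2$ when all workloads are equal. It is close to $2^S$ once they may differ by an arbitrarily small amount.

### B. Numerical Values

Table I evaluates (1) for three fog nodes.

TABLE I. Exact QoE gap for $S=3$.

| Speeds | $(1,1,1)$ | $(1,1,2)$ | $(1,2,4)$ | $(1,10,100)$ | Supremum |
|---|---|---|---|---|---|
| $\Gamma(\mathbf f)$ | $6$ | $13/2$ | $46/7$ | $282/37$ | $8$ |

Many experiments in [1] use $N=200$. Theorem 3 bounds the gap by $17.9$ for every system of that size, compared with the elementary bound of $199$.

The bounds also apply to the beneficial users of [1], namely those with positive QoE. Suppose that the QoE of user $n$ in one NE exceeds
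$$\lambda_np_n\min\big\{2R_S,\ (24N)^{1/3}+1\big\}.$$
Then this user has positive QoE in every NE of the game, and in every NE of every upgrade that retains it.

Definition 2 cannot be extended to new links to existing fog nodes. Such links can bring $N-1$ tasks of workload $p_n$ onto the slowest node, where user $n$ was alone, and raise its delay by $(N-1)p_n$.

## VI. Conclusion

We determined how much the choice of equilibrium can matter to one user of the fog-cloud offloading game. In units of the user's own weighted processing time on the slowest fog node, the worst-case gap is exactly $2R_S$ for given fog speeds. For a given number of users, it is $(24N)^{1/3}$ up to an additive constant. The same upper bounds limit the harm caused by the upgrades in Definition 2.

Our two bounds are tight separately. The exact gap when both the speeds and the number of users are prescribed remains open. It would also be useful to know what survives when tasks reach a fog node at different times.
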